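# On the Learnability of Serial Causal Domains: Predicting Appearances when Reality Changes One Law at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that acts on its environment typically sees the state in which the environment comes to rest, and none of the events that led there. Learning a predictive model from such observations is known to be intractable even for very simple causal laws. We show that it becomes tractable for *all* domains whose laws have boundedly many preconditions, under three provisos: laws take effect one at a time, the agent can choose initial states, and it has a noisy measure of how long the environment takes to settle. The laws may be non-monotone and cyclic, may undo and race against each other, and may be scheduled by unknown priorities or unknown random clocks. If no fluent changes twice, no timing information is needed. If one-way functions exist, none of the three provisos can be dropped in general.

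## Introduction

An action starts a chain of indirect effects that is usually over before the agent can look. Michael (2007) asked whether an agent that sees only the two ends of this chain can learn to predict one from the other, with guarantees in the style of Valiant (1984). His answer was negative. Under the Factoring Assumption, learning is intractable even when each law has two preconditions, only one law is non-monotone, and the agent controls part of the initial state. He called for models of more benign environments in which learning provably succeeds, and later identified some learnable special cases (Michael 2011).

That result suggests that a benign environment must have very weak laws. We show that one can instead keep the laws and change how they are resolved. In Michael's framework all triggered laws take effect together, in *lock-step*. We consider *serial* environments, in which they take effect one at a time. This is how causal relationships are applied in Thielscher's (1997) treatment of ramifications. It is also how production systems, stochastic reaction networks (Gillespie 1977), and fully asynchronous Boolean networks (see, e.g., (Di Stefano 2026)) operate. Serial domains can run arbitrary programs and erase their intermediate results before the agent looks.

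Our main result is that every serial domain of bounded order is efficiently learnable from experiments. In an experiment the agent chooses an initial state, and then obtains the final state and one noisy number, such as the time that elapsed. It never sees an intermediate state. The guarantee holds for every distribution of initial states, and even when these are chosen adversarially. We make no assumption of acyclicity, monotonicity, confluence, or identifiability.

The reason for this is a conservation law. The expected outcome from a state equals the average expected outcome from the states that can follow it. The agent can measure these expectations by starting the environment in each state, and so obtains linear constraints on a step that it cannot see. Two difficulties remain. A model can satisfy all these constraints and yet never come to rest; the timing information rules this out. Moreover, the rates of different laws can be arbitrarily far apart; we use an update rule whose progress does not depend on their scale.

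We then show that the theorem fails if any one of its three provisos is removed, and close by relating it to earlier work.

## A Serial Framework of Causal Change

We use the causal laws of (Michael 2007). There are $n$ fluents, and a state is a vector in $\{0,1\}^n$.

**Definition 1 (Laws and Catalogues)** *A **law** $\ell$ **of order** $k$ has the form "$S$ causes $L$", for a set $S$ of at most $k$ fluent literals and a fluent literal $L$. It is **pending** in a state $x$ if $x$ satisfies $S$ but not $L$. **Firing** it makes $L$ true and changes nothing else; the result is denoted $\ell(x)$. A **catalogue** $U$ is a list of $N$ candidate laws known to the agent.*

An agent with no prior knowledge uses all laws of order $k$, so that $N\le 2n(2n+1)^k$. Our main theorem only needs to decide efficiently whether $\ell$ is pending and to compute $\ell(x)$. It therefore holds equally for any catalogue of guarded updates on a finite state space.

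**Definition 2 (Serial Domains)** *A **serial domain** $c$ is a subset of $U$ in which each law has an integer **priority** and a positive real **weight**. A state is **stable** if no law of $c$ is pending in it. For an unstable state $x$, let $c_x$ be the distribution that selects, among the pending laws of $c$ of highest priority, one law with probability proportional to its weight. A **run** repeatedly fires a law drawn from $c_x$, where $x$ is the current state, until it reaches a stable state, called its **final** state.*

With distinct priorities, runs are deterministic. With a single priority, they describe laws that fire after independent exponential delays, whose rates are the weights. We call a domain **once-only** if no fluent changes twice in any run. A domain whose effects are all positive is once-only, whatever its preconditions.

## Learning from Timed Experiments

### Experiments and Meters

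We ask of the timing information only that each firing contribute at least one unit to it on average.

**Definition 3 (Metered Experiments)** *An **experiment** from a chosen state $x$ performs an independent run from $x$, and returns its final state and a real **reading**. The readings form a **meter of range** $M\ge1$ if their second moment is at most $M^2$ for every $x$, and their mean $V(x)$ is non-negative, is zero when $x$ is stable, and otherwise satisfies*
$$V(x)\ \ge\ 1+\sum_\ell c_x(\ell)\,V(\ell(x)).\tag{1}$$

Condition (1) implies that runs end after at most $M$ firings in expectation. Each of the following is a meter.

- *A counter.* If runs from every state take at most $m$ firings in expectation, the number of firings is a meter of range $2m$.
- *A stopwatch.* Suppose laws fire after exponential delays whose rates sum to at most $R$, and runs from every state take expected time at most $\tau$. Then $R$ times the elapsed time is a meter of range $2R\tau$.
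- *The final state itself.* In a once-only domain, the Hamming distance between the initial and final states equals the number of firings. It is a meter of range $n$.

For the first two, note that a duration $\theta$ satisfies $\theta^2=2\int_0^\infty(\theta-t)^+dt$. By the Markov property, its second moment is thus at most twice the square of its largest mean. Adding zero-mean noise of standard deviation $\sigma$ to any meter increases the range by at most $\sigma$.

### Tests and Counterexamples

Since laws may race, the agent has to predict a distribution over final states. We let its predictions be challenged by arbitrary tests.

**Definition 4 (Hypotheses)** *A **hypothesis** $h$ consists of a set $H\subseteq U$, a positive **delay** $u_\ell$ for each $\ell\in U$, and a cutoff $T$. Let $P(x)$ be the set of laws of $H$ pending in $x$. In state $x$, the hypothesis fires $\ell\in P(x)$ with probability*
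$$h_x(\ell)=\frac{1/u_\ell}{\sum_{j\in P(x)}1/u_j}.$$
*It outputs its current state when no law of $H$ is pending, or after $T$ firings.*

**Definition 5 (Tests and Counterexamples)** *A **test** is a function $\varphi$ from states to $[0,1]$. Let $\varphi_c(x)$ be its expected value on the final state of a run of $c$ from $x$, and $\varphi_h(x)$ its expected value on the output of $h$ from $x$. The pair $(x,\varphi)$ is an **$\varepsilon$-counterexample** to $h$ if $|\varphi_c(x)-\varphi_h(x)|>\varepsilon$.*

We charge unit time for an experiment, for the evaluation of a test, and for a draw from an explicitly listed rational distribution.

## Positive Results in Domain Learning

We state the main result as a mistake bound (Littlestone 1988), and derive its distributional form afterwards.

**Theorem 1 (Learnability of Serial Domains)** *There is an algorithm with the following property. Let $c$ be any serial domain with at most $s$ laws from a catalogue $U$ of size $N$, where $1\le s\le N$, and with a meter of range $M$. The algorithm is given $U,s,M$, numbers $\varepsilon,\delta\in(0,1)$, and access to experiments. It repeatedly proposes a hypothesis and receives an $\varepsilon$-counterexample to it. With probability at least $1-\delta$, however the counterexamples are chosen, their number is at most*
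$$K=O\!\left(\frac{NsM^2}{\varepsilon^2}\log\frac{2NM}{\varepsilon}\right).$$
*Each is processed in time polynomial in $n,N,M,1/\varepsilon$, and $\log(1/\delta)$. Of each experiment the algorithm uses only the reading and the value of the current counterexample's test on the final state.*

The algorithm starts with $H=U$ and all delays equal to $1$. It deletes only laws outside $c$, so throughout this section $H$ contains every law of $c$. The proof needs three lemmas. The first replaces priorities, absent laws, and extreme weights by weights of bounded logarithm.

**Lemma 2 (Compression of Weights)** *Let $0<\gamma\le1$ and $\rho=\gamma/(2N)$. There are numbers $p_\ell\in[\rho^s,1]$, for $\ell\in U$, with the following property. Let $z$ be unstable, and let $P$ be any set of laws pending in $z$ that includes all pending laws of $c$. Then the distribution on $P$ proportional to $p$ is within total variation distance $\gamma/2$ of $c_z$.*

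**Proof:** We may assume that $c$ is non-empty. List its laws by decreasing priority, and within a priority by decreasing weight. Place a *break* between consecutive laws if the priority drops, or if the second weight is less than $\rho$ times the first. Give the first law the value $p=1$. In passing to the next law, multiply $p$ by $\rho$ at a break, and by the ratio of the second weight to the first otherwise. Place the laws outside $c$ after a final break, each with $\rho$ times the value of the last law of $c$. All values lie in $[\rho^s,1]$.

Let $\ell$ be the first law in the list that is pending in $z$. Let $B\subseteq P$ consist of the pending laws not separated from $\ell$ by a break. On $B$, both $p$ and $c_z$ are proportional to the weights. Every $j\in P\setminus B$ comes after a break that follows $\ell$, so $p_j\le\rho p_\ell$ and $c_z(j)\le\rho c_z(\ell)$. Both distributions thus give $B$ mass at least $1-N\rho$, and they agree when conditioned on $B$. Their distance is at most $N\rho=\gamma/2$. $\square$

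The second lemma bounds how often the delays can be wrong in a detectable way. Fix $\gamma\in(0,1]$. A **correction** is a state $z$, unstable in $c$, together with a vector $g\in[-1,1]^{P(z)}$ such that
$$\sum_\ell c_z(\ell)g_\ell\le-\gamma\qquad\text{and}\qquad\sum_\ell h_z(\ell)g_\ell\ge\gamma.\tag{2}$$
To **apply** it, multiply each delay $u_\ell$ with $\ell\in P(z)$ by
$$1+\tfrac{\gamma}{2}\,h_z(\ell)\,g_\ell.\tag{3}$$
We round the factor (3) down to a multiple of $\beta$, the largest power of two not exceeding $\gamma^2/(16N)$. Each application then adds $O(\log(2N/\gamma))$ bits to a delay.

**Lemma 3 (Few Corrections)** *Start with all delays equal to $1$. Any sequence of applied corrections, interleaved with deletions of laws outside $c$, contains at most $8N(s+1)\gamma^{-2}\ln(2N/\gamma)$ corrections.*

**Proof:** Take $p$ from Lemma 2, and consider
$$A=\sum_{\ell\in U}p_\ell u_\ell\qquad\text{and}\qquad \Lambda=\sum_{\ell\in U}\ln u_\ell .$$
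Initially $A\le N$ and $\Lambda=0$. Deletions change neither quantity.

Consider a correction $(z,g)$. Since $|g_\ell|\le1$, Lemma 2 and the first inequality in (2) give $\sum_{\ell\in P(z)}p_\ell g_\ell\le0$. Put $W=\sum_{j\in P(z)}1/u_j$, so that $u_\ell h_z(\ell)=1/W$ for every $\ell\in P(z)$. Before rounding, $A$ changes by
$$\frac{\gamma}{2W}\sum_{\ell\in P(z)}p_\ell g_\ell\le0,$$
and rounding can only decrease it. Hence $u_\ell\le N\rho^{-s}$ at all times, and $\Lambda\le N(s+1)\ln(2N/\gamma)$.

On the other hand, $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. So before rounding $\Lambda$ increases by at least
$$\frac\gamma2\sum_\ell h_z(\ell)g_\ell-\frac{\gamma^2}4\sum_\ell h_z(\ell)^2g_\ell^2\ \ge\ \frac{\gamma^2}{4}.$$
The rounded factors are at least $1/2$, so rounding loses at most $2N\beta\le\gamma^2/8$. Each correction therefore increases $\Lambda$ by at least $\gamma^2/8$. $\square$

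The third lemma traces a wrong prediction to a single step of the hypothesis. Set
$$\eta=\frac{\varepsilon}{8M},\qquad T=\left\lceil\frac{8M}{\varepsilon}\right\rceil .$$
Fix a test $\varphi$ and write $f=\varphi_c$. Then $f(z)=\varphi(z)$ for stable $z$, while for unstable $z$ the Markov property gives
$$f(z)=\sum_\ell c_z(\ell)f(\ell(z)).\tag{4}$$
Call $z$ **faulty** if $P(z)\ne\emptyset$ and at least one of the following holds:

- *(F1)* $z$ is stable in $c$;
- *(F2)* $\bigl|\sum_\ell h_z(\ell)f(\ell(z))-f(z)\bigr|>\eta$;
- *(F3)* $\sum_\ell h_z(\ell)V(\ell(z))-V(z)>-1/2$.

**Lemma 4 (Locating a Fault)** *If $(x,\varphi)$ is an $\varepsilon$-counterexample to $h$, then a run of $h$ from $x$ visits a faulty state with probability greater than $\varepsilon/2$.*

**Proof:** Let $X_0=x,X_1,\dots$ be the run. Let $\sigma$ be the first time $t$ at which $X_t$ is faulty, or $P(X_t)=\emptyset$, or $t=T$.

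Before time $\sigma$ condition (F3) fails, so each step decreases $V$ by at least $1/2$ in conditional expectation. Since $0\le V\le M$, summing over steps gives $\mathbb E\sigma\le2M$. Hence $\Pr(\sigma=T)\le2M/T\le\varepsilon/4$. Condition (F2) also fails before time $\sigma$, so the same summation gives
$$|\mathbb Ef(X_\sigma)-f(x)|\le\eta\,\mathbb E\sigma\le\varepsilon/4.$$

Suppose that $\sigma<T$ and $X_\sigma$ is not faulty. Then $P(X_\sigma)=\emptyset$, so $X_\sigma$ is the output of $h$. It is also stable in $c$, because $H$ contains $c$. Thus $f(X_\sigma)$ equals the value of $\varphi$ on the output. As both take values in $[0,1]$,
$$|\varphi_h(x)-\mathbb Ef(X_\sigma)|\le\varepsilon/4+\Pr(X_\sigma\text{ is faulty}).$$
Adding the two bounds gives $\varepsilon<\varepsilon/2+\Pr(X_\sigma\text{ is faulty})$. $\square$

**Proof of Theorem 1:** Let $\gamma=\eta/8$, and let $K$ be $N$ plus the bound of Lemma 3, rounded up. On a counterexample $(x,\varphi)$, the algorithm simulates
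$$r=\left\lceil \frac2\varepsilon\ln\frac{2(K+1)}{\delta}\right\rceil$$
independent runs of $h$ from $x$. It *examines* the visited states $z$ with $P(z)\neq\emptyset$, one by one, until the hypothesis changes. To examine $z$, it does the following.

1. By experiments, estimate $f$ and $V/M$ to within $\eta/16$, at $z$ and at every $\ell(z)$ with $\ell\in P(z)$.
2. If the estimate of $V(z)$ is below $1/2$, delete the laws of $P(z)$ from $H$.
3. Otherwise form the resulting estimates of the three vectors $a$, $-a$, and $b$, where
$$a_\ell=f(\ell(z))-f(z),\qquad b_\ell=\frac{V(\ell(z))-V(z)+1}{M}.$$
If one estimated vector $\hat d$ satisfies $\sum_\ell h_z(\ell)\hat d_\ell\ge3\eta/4$, apply $(z,g)$ with $g_\ell=(\hat d_\ell-\eta/2)/2$.

Assume for now that all estimates are accurate.

*Every change is legitimate.* The error in $V(z)$ is at most $M\eta/16<1/2$. Since $V$ is zero on stable states and at least $1$ elsewhere, step 2 is taken exactly when $z$ is stable. The deleted laws are then outside $c$.

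In step 3 the state $z$ is unstable. The vectors $a,-a,b$ have entries in $[-1,1]$, and by (1) and (4) each has mean at most $0$ under $c_z$. Their estimates err by at most $\eta/8$ in each entry. Hence $|g_\ell|\le1$, and
$$\sum_\ell c_z(\ell)g_\ell\le\tfrac12\left(\tfrac\eta8-\tfrac\eta2\right)\le-\gamma,\qquad
\sum_\ell h_z(\ell)g_\ell\ge\tfrac12\left(\tfrac{3\eta}4-\tfrac\eta2\right)=\gamma.$$
So $(z,g)$ is a correction. By Lemma 3, and since step 2 can occur at most $N$ times, there are at most $K$ changes.

*Examining a faulty state causes a change.* If $z$ is stable, step 2 applies. If not, (F2) or (F3) holds. Under (F2), one of $a,-a$ has mean greater than $\eta$ under $h_z$. Under (F3), $b$ has mean greater than $1/(2M)\ge\eta$. In either case the estimated mean exceeds $7\eta/8$, and step 3 applies a correction.

By Lemma 4, the $r$ runs all avoid faulty states with probability at most $(1-\varepsilon/2)^r\le\delta/(2(K+1))$. The first $K+1$ counterexamples require at most $(K+1)r(T+1)\cdot2(N+1)$ estimates. Each concerns the mean of a variable of variance at most $1$. A median of means from $O(\eta^{-2}\log(1/\delta'))$ experiments is accurate with probability $1-\delta'$, and we choose $\delta'$ so that all are accurate with probability $1-\delta/2$.

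Thus, with probability at least $1-\delta$, each of the first $K+1$ counterexamples that is presented causes a legitimate change. There are at most $K$ such changes, and hence at most $K$ counterexamples. The bound on the running time follows from the counts above. $\square$

The agent does not need a teacher to supply counterexamples. It can find them among the situations that it encounters.

**Corollary 5 (Probably Approximately Correct Prediction)** *In the setting of Theorem 1, let the agent draw initial states from an arbitrary distribution $\mathcal D$. Let $\Phi$ consist of $J$ given tests together with the indicator functions of all individual states. In time polynomial in $n,N,M,J,1/\varepsilon$, and $\log(1/\delta)$, the agent can find a hypothesis $h$ such that, with probability at least $1-\delta$,*
$$\Pr_{x\sim\mathcal D}\Bigl(\,|\varphi_c(x)-\varphi_h(x)|\le\varepsilon\ \text{ for all }\varphi\in\Phi\Bigr)\ge1-\varepsilon .$$

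**Proof:** Run the algorithm of Theorem 1 with parameters $\varepsilon/2$ and $\delta/2$, and let $K$ be its bound. For each proposed hypothesis, draw $\lceil\varepsilon^{-1}\ln(4(K+1)/\delta)\rceil$ states from $\mathcal D$. At each of them, use experiments and simulations to estimate all differences $|\varphi_c(x)-\varphi_h(x)|$ to within $\varepsilon/4$, with overall failure probability $\delta/4$.

For the $J$ given tests, Hoeffding's inequality shows that polynomially many samples suffice. For the indicators, order the states lexicographically. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) says that the empirical distribution function of $t$ samples errs anywhere by more than $\xi$ with probability at most $2e^{-2t\xi^2}$. All point probabilities are thus estimated at once, and only sampled states need to be inspected.

If some estimate exceeds $3\varepsilon/4$, present the corresponding pair, which is an $\varepsilon/2$-counterexample. Otherwise output $h$. With accurate estimates, a hypothesis that violates the claim is output only if the sample misses a set of measure greater than $\varepsilon$. Over $K+1$ hypotheses this has probability at most $\delta/4$. $\square$

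If at most $j$ final states are possible from $x$, the guarantee bounds the total variation error at $x$ by $j\varepsilon$. If the final state is determined by the initial one, $h$ outputs the entire final state correctly with probability at least $1-2\varepsilon$. This yields a result in Michael's original model, which has no meter.

**Corollary 6 (Serializable Lock-Step Domains)** *Fix $k$. Consider the lock-step domains whose final state, from every initial state, is with probability one the final state of some fixed once-only serial domain of order $k$. This class is learnable from transitions with queries by generative hypotheses, in the sense of (Michael 2007).*

**Proof:** A query is an experiment on the serial domain, with the Hamming distance as its meter. Apply Corollary 5 with parameters $\varepsilon\delta/4$ and $\delta/2$, and fix the random choices of $h$ at random. By Markov's inequality, the resulting function has error greater than $\varepsilon$ with additional probability at most $\delta/2$. $\square$

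An agent that has a counter need not even assume that its environment settles.

**Corollary 7 (Domains that Need Not Settle)** *Let $c$ be an arbitrary serial domain. Suppose an experiment returns the final state and the number of firings if the run ends within $m$ firings, and returns only $\bot$ otherwise. Regard the final state, or $\bot$, as the outcome. Then Theorem 1 and Corollary 5 hold for tests on outcomes, with $M=m+1$.*

**Proof:** Use states $(x,t)$ with $0\le t\le m+1$. A law $\ell$ is pending in $(x,t)$ if it is pending in $x$ and $t\le m$, and it leads to $(\ell(x),t+1)$. Read $(x,t)$ as the outcome $x$ if $t\le m$, and as $\bot$ otherwise. The number of firings is a meter of range $m+1$. The outcome and reading from $(x,t)$ can be computed from an experiment from $x$, and the outcome from $(x,0)$ is the one to be predicted. $\square$

## Negative Results on the Assumptions

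We now show that seriality, control of the initial state, and the meter are each needed. Call a class of domains **unpredictable** in a given model if no polynomial-time learner, with any efficiently evaluatable hypotheses, can predict the final state of a fresh initial state with probability $1/2+1/\mathrm{poly}(n)$ for every domain in the class and every distribution.

We use two consequences of the existence of one-way functions (Håstad *et al.* 1999). The first is a pseudorandom function family $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$ (Goldreich, Goldwasser, & Micali 1986). After querying $F_\kappa$ for a random key $\kappa$, no efficient algorithm predicts it at a fresh random point with non-negligible advantage. The second is a commitment scheme (Naor 1991). Given a public random string, a commitment hides its message from efficient algorithms and, except with negligible probability over that string, cannot be opened to two messages.

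**Theorem 8 (Necessity of the Three Provisos)** *If one-way functions exist, then domains of order $2$ that settle from every state in polynomially many steps are unpredictable in each of the following models:*

*(i) lock-step domains with positive effects, with unrestricted experiments that report the number of steps;*

*(ii) serial domains with positive effects, with a counter, and with experiments in which the agent sets all fluents but one;*

*(iii) deterministic serial domains, with unrestricted experiments but no meter.*

**Proof:** In each part we build a domain from a random key $\kappa$, padded so that its set of fluents does not depend on $\kappa$. The distribution $\mathcal D$ encodes a uniform input $v$, and the final state reveals $F_\kappa(v)$. It suffices to simulate the permitted experiments, indistinguishably, with an oracle for $F_\kappa$. Parts (i) and (ii) use Michael's devices of representing a bit by two *rails* and of concealing a computation by finally making its fluents true.

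*(i)* Arrange fluents in layers $0,\dots,D$. Layer $i$ has a clock fluent $C_i$, and every fluent in layer $i<D$ causes $C_{i+1}$. Layer $D$ contains only $C_D$.

Layer $0$ also has two rails for each input bit. Let $G$ be $1$ if some bit has both rails true. Otherwise let it be $0$ if some bit has neither rail true, and $F_\kappa(v)$ if the rails spell $v$. Evaluating $F_\kappa$ on rails gives $G$ a monotone circuit of polynomial size and fan-in $2$. Implement it by laws from each layer to the next, with output in layer $d$.

Choose a random password $\pi\in\{0,1\}^\lambda$. Layers $1,\dots,d$ each have two rails for every password bit. The fluent $C_0$ causes the rails of layer $1$ that spell $\pi$, and each rail below layer $d$ causes its copy in the next layer. In layer $d+1$:

- the circuit's output causes $E_0$;
- rail $\pi_a$ of password bit $a$ in layer $d$ causes $E_a$;
- the two rails of any password bit in layer $d$ jointly cause *Alarm*.

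The subsequent layers compute $Y=\textit{Alarm}\vee(E_0\wedge\dots\wedge E_\lambda)$ in layer $D-1$, by laws independent of $\kappa$ and $\pi$. There are two further fluents $Z$ and $O$. Each of $C_D$ and $Z$ causes every fluent other than $O$, and $\{Y,\overline{C_D}\}$ causes $O$.

If $Z$ or $C_D$ is initially true, the run ends within one step, independently of the secrets. If $Z$ and all layered fluents are false, the state is stable. Otherwise let $j<D$ be the highest layer with a true fluent. By induction, at time $t\le D-j$ the highest such layer is $j+t$, and its contents depend only on the initial contents of layer $j$. The run takes exactly $D-j+1$ steps. It makes every fluent other than $O$ true, and it causes $O$ exactly when $Y$ holds at time $D-1-j$.

For $j>d$, this value of $Y$ is independent of the secrets. For $j=0$, it is $C_0\wedge G$, which the oracle supplies. For $1\le j\le d$, it is $1$ if some password bit in layer $j$ has both rails true; otherwise it is $0$ unless layer $j$ spells $\pi$. A simulator that ignores this last possibility errs in $q$ experiments with probability at most $q2^{-\lambda}$. The distribution $\mathcal D$ makes true only $C_0$ and the input rails that spell $v$.

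*(ii)* There are input fluents holding $v$, and a fluent *Go* that is initially false and that the agent cannot set. The remaining fluents are called internal. They are $O_0$, $O_1$, *Abort*, and two rails $w^0,w^1$ for each wire $w$ of a fan-in $2$ circuit for $F_\kappa$.

At the highest priority, $\{\overline{\textit{Go}},I\}$ causes *Abort*, for each internal $I$. At the next priority, $\emptyset$ causes *Go*. At the lowest priority:

- each input literal causes its rail;
- for each row of each gate's truth table, the input rails cause the output rail;
- $\{w^b,\overline{O_{1-b}}\}$ causes $O_b$, where $w$ is the output wire;
- each $O_b$ causes every rail, and *Abort* causes every internal fluent.

If an internal fluent is initially true, then *Abort* is true after at most one firing, and the run ends with all internal fluents true. Otherwise *Go* is set first, and *Abort* remains false. Only correct rails become true until $O_{F_\kappa(v)}$ does, and this permanently blocks the other output. All rails then become true. In both cases the oracle determines the final state, and the count is its Hamming distance from the initial state. The distribution $\mathcal D$ makes all internal fluents false.

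*(iii)* Consider programs over Boolean cells whose instructions assign a constant and jump, branch on a cell, or halt. Insert dummy instructions so that the control graph has no cycles of length $1$ or $2$, and extend its arcs to a tournament. Use a fluent for each cell and a token $T_a$ for each instruction $a$. In decreasing priority, with ties broken in a fixed public order:

- $\{T_a,T_{a'}\}$ causes $\overline{T_a}$, for each arc $a\to a'$ of the tournament;
- $T_a$ causes the literal that instruction $a$ assigns, if any;
- $T_a$, together with the tested literal if $a$ is a branch, causes the token of the next instruction.

A state without tokens is stable. From any other state, the first group of laws deletes all tokens but one without touching the cells, after which the domain executes the program. An experiment thus amounts to starting the program at any instruction, with any memory.

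Let $\mathrm{com}$ be a commitment to $\kappa$ made with randomness $\omega$. The program never writes to its input $v$, and has four stages:

1. Write $(\kappa,\omega)$ into a register.
2. Compute the commitment determined by the register. If it differs from $\mathrm{com}$, go to stage 1.
3. Set the output cell to $F_{\kappa'}(v)$, where $\kappa'$ is the key in the register.
4. Clear all cells except the input and output, and halt.

Each stage is loop-free and initializes its own scratch cells. Stages 2 and 3 leave the register unchanged. Every run therefore has polynomial length.

Suppose control is ever in stage 1. It then reaches the beginning of stage 2. If the check succeeds, $\kappa'=\kappa$ by the binding property. If it fails, the register is rewritten in full and the next check succeeds. Either way the run ends in the cleared state with output $F_\kappa(v)$. Until control is in stage 1, a run can be simulated from $\mathrm{com}$ alone.

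Experiments can thus be simulated from $\mathrm{com}$ and the oracle. By the hiding property, replacing $\mathrm{com}$ in this simulation by a commitment to the all-zero key changes the learner's success only negligibly. The distribution $\mathcal D$ starts at the first instruction, with all non-input cells clear. $\square$

Part (i) and Corollary 5 concern the same laws and the same experiments. Domains of order $2$ with positive effects are learnable under every serial schedule of Definition 2, and unpredictable in lock-step.

Finally, the use of tests cannot be avoided when there are many possible outcomes. We assume public-key encryption that is secure against adaptive chosen-ciphertext attack (see (Dolev, Dwork, & Naor 2000)). In such a scheme, an efficient adversary who receives fresh encryptions of a random bit cannot guess the bit with non-negligible advantage, even if it may have other ciphertexts decrypted.

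**Theorem 9 (No Guarantee in Total Variation)** *Suppose that such a scheme exists, with error-free decryption. Then for serial domains of order $2$ with a meter of polynomial range, no polynomial-time learner outputs, with probability $9/10$, an efficient sampler within total variation distance $1/3$ of the final state from a given initial state.*

**Proof:** Use the programs of part (iii) above, adding random jumps, each implemented by two laws of equal priority and weight. The first instruction jumps to one of two instructions, which write $0$ and $1$ to a cell. Its target $b$ is the only secret. The program then encrypts the cell with fresh coins, clears everything but the ciphertext, and halts. The given initial state starts at the first instruction.

Number the instructions with positive integers so that all jumps decrease the number, and direct the tournament from larger to smaller numbers. In an unstable state whose least token is $T_a$, let the reading be $3a$, plus the number of tokens, plus $1$ if the assignment of $a$ is pending. In a stable state let it be $0$. Every firing decreases this quantity by at least $1$, so it is a meter, and it does not depend on $b$.

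An experiment that executes the first instruction returns a fresh encryption of $b$. Any other experiment can be simulated from the public key. An adversary can therefore run the learner, and draw one ciphertext from its sampler. Two independent encryptions of $b$ coincide with negligible probability, since otherwise re-encryption would break the scheme. So with probability at least $\frac9{10}\cdot\frac23-o(1)$, the sampled ciphertext is an encryption of $b$ that the adversary has not received. Having it decrypted reveals $b$, a contradiction. $\square$

## Discussion and Conclusions

The closest positive results known to us concern circuits whose wires can be set but not seen. Angluin *et al.* (2009b) learn acyclic deterministic circuits of bounded fan-in from such value injections together with counterexamples. Their extension to cyclic circuits lets the learner intervene during the run. Angluin *et al.* (2009a) learn acyclic Boolean probabilistic circuits of bounded fan-in and logarithmic depth, without counterexamples. An injected value stays fixed, whereas our agent sets only the initial state, which the environment may overwrite at once.

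Monotone domains are definite Horn theories, and are learnable with closure and equivalence queries (Arias, Balcázar, & Tîrnăucă 2017). Narasimhan, Parkes, & Singer (2015) bound the number of samples needed to learn influence cascades from their endpoints; their polynomial-time algorithms for cascades use activation times. Estimation of Markov generators from endpoints (e.g., (Bose & Bodmann 2026)) works with an explicit state space, which here has $2^n$ elements. We know of no earlier polynomial-time guarantee for hidden dynamics that combine feedback, reversal of effects, and races with unknown resolution.

Several of our ideas have antecedents. Lemma 4 is a stochastic form of contradiction backtracing (Shapiro 1983), and a relative of the simulation lemma (Kearns & Singh 2002). Fitting a linearly parametrized model to expected values is the principle of value-targeted regression (Ayoub *et al.* 2020), where, however, every transition is observed. The proof of Lemma 3 is a volume argument in the spirit of the method of simplices (Yamnitsky & Levin 1982). Judging a model by tests follows outcome indistinguishability (Dwork *et al.* 2021). The alarm in Theorem 8(i) is borrowed from tamper-resistant circuits (Ishai *et al.* 2006), and the contrast between Theorems 1 and 8(iii) is an instance of a timing attack (Kocher 1996).

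Theorem 1 also addresses some of the extensions that Michael proposed. Situations may arrive in any order. Given a meter, final states may be only partially visible, since the algorithm consults them only through tests. Sensors may be noisy, since unbiased samples of a test suffice.

The result has limits. It produces a predictive model, and need not recover the true laws, which experiments may leave undetermined. The polynomial is large, and its degree grows with the order of the laws. Removing that dependence would entail learning DNF formulas with membership queries. The agent also needs full control of the initial state. Michael regarded this as unrealistic, and Theorem 8(ii) shows that no theorem covering all serial domains can do with less.

Parts (ii) and (iii) of Theorem 8 rely on priorities. We leave open whether, when all laws have comparable rates, an agent can dispense with the meter or tolerate a few fluents that it cannot set.

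## References

Angluin, D.; Aspnes, J.; Chen, J.; Eisenstat, D.; and Reyzin, L. 2009a. Learning acyclic probabilistic circuits using test paths. *Journal of Machine Learning Research* 10:1881–1911.

Angluin, D.; Aspnes, J.; Chen, J.; and Wu, Y. 2009b. Learning a circuit by injecting values. *Journal of Computer and System Sciences* 75(1):60–77.

Arias, M.; Balcázar, J. L.; and Tîrnăucă, C. 2017. Learning definite Horn formulas from closure queries. *Theoretical Computer Science* 658:346–356.

Ayoub, A.; Jia, Z.; Szepesvári, C.; Wang, M.; and Yang, L. 2020. Model-based reinforcement learning with value-targeted regression. In *International Conference on Machine Learning*.

Bose, D., and Bodmann, B. G. 2026. A maximum likelihood estimator for the generator of a continuous time Markov process with censored data of endpoint-only observations. arXiv:2612.17591.

Di Stefano, L. 2026. Efficient simulation and monitoring of Boolean networks with weighted asynchrony. arXiv:2612.28520.

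Dolev, D.; Dwork, C.; and Naor, M. 2000. Nonmalleable cryptography. *SIAM Journal on Computing* 30(2):391–437.

Dwork, C.; Kim, M. P.; Reingold, O.; Rothblum, G. N.; and Yona, G. 2021. Outcome indistinguishability. In *ACM Symposium on Theory of Computing*.

Gillespie, D. T. 1977. Exact stochastic simulation of coupled chemical reactions. *Journal of Physical Chemistry* 81(25):2340–2361.

Goldreich, O.; Goldwasser, S.; and Micali, S. 1986. How to construct random functions. *Journal of the ACM* 33(4):792–807.

Håstad, J.; Impagliazzo, R.; Levin, L. A.; and Luby, M. 1999. A pseudorandom generator from any one-way function. *SIAM Journal on Computing* 28(4):1364–1396.

Ishai, Y.; Prabhakaran, M.; Sahai, A.; and Wagner, D. 2006. Private circuits II: Keeping secrets in tamperable circuits. In *EUROCRYPT*.

Kearns, M., and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49:209–232.

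Kocher, P. C. 1996. Timing attacks on implementations of Diffie-Hellman, RSA, DSS, and other systems. In *CRYPTO*.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2:285–318.

Massart, P. 1990. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Annals of Probability* 18(3):1269–1283.

Michael, L. 2007. On the learnability of causal domains: Inferring temporal reality from appearances. In *AAAI Spring Symposium on Logical Formalizations of Commonsense Reasoning*.

Michael, L. 2011. Causal learnability. In *International Joint Conference on Artificial Intelligence*.

Naor, M. 1991. Bit commitment using pseudorandomness. *Journal of Cryptology* 4(2):151–158.

Narasimhan, H.; Parkes, D. C.; and Singer, Y. 2015. Learnability of influence in networks. In *Advances in Neural Information Processing Systems*.

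Shapiro, E. Y. 1983. *Algorithmic Program Debugging*. The MIT Press.

Thielscher, M. 1997. Ramification and causality. *Artificial Intelligence* 89(1–2):317–364.

Valiant, L. G. 1984. A theory of the learnable. *Communications of the ACM* 27:1134–1142.

Yamnitsky, B., and Levin, L. A. 1982. An old linear programming algorithm runs in polynomial time. In *IEEE Symposium on Foundations of Computer Science*.
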